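# Twice Regularized Planning without Monotonicity: The Exact Radius between Convergence and Cycling

Claude

*Autonomous unpublished manuscript*

## Abstract

Twice regularized (R²) Markov decision processes replace the inner minimization of robust planning by a norm penalty on the value function. Their modified policy iteration (MPI) algorithm is known to converge under two bounds on the uncertainty radius. One gives contraction. The other gives monotonicity, and it forces a zero radius wherever a nominal transition probability vanishes. We determine how far these bounds can be relaxed. For every Lipschitz value regularizer and every finite evaluation depth $m\ge2$, the worst-case threshold is set by one number: the smallest Lipschitz constant with which the regularizer is a difference of two monotone functions. Below the threshold, R² MPI converges geometrically. Above it, we construct MDPs on which it cycles. For $\ell_2$ and $\ell_\infty$ balls, the monotonicity bound can be removed without loss in the rate. For $\ell_1$ balls, the threshold is exactly two thirds of the contraction radius, although value iteration and exact policy iteration both converge up to the full radius. For general ellipsoids and arbitrary norms, the fraction falls to $\Theta(|\mathcal S|^{-1/2})$ and $\Theta(|\mathcal S|^{-1})$.

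**Keywords:** robust Markov decision processes, regularization, modified policy iteration, monotonicity, Jordan decomposition

## 1 Introduction

Robust Markov decision processes (MDPs) protect a policy against model errors by evaluating it under the worst model in an uncertainty set (Iyengar, 2005). Each Bellman update then contains an optimization problem. Derman et al. (2021, 2023) showed that for norm balls around a nominal model, this problem reduces to a regularization term involving the policy and the value. The resulting algorithm, R² MPI, has updates about as cheap as standard ones.

Its guarantee rests on a bounded radius assumption with two parts. The first makes the Bellman operators contracting. The second makes them monotone, and requires the radius at a state to be at most the smallest transition probability out of that state. In a grid world, or any other sparse model, this leaves no room for transition uncertainty. Later work either keeps the balls inside the probability simplex (Kumar et al., 2022) or intersects them with it and gives up the closed form (Clavier et al., 2024).

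Value iteration needs only contraction. The analysis of MPI also uses monotonicity, to make sure that following an outdated policy for several steps does no harm. We ask for the largest radius at which R² MPI converges whatever the nominal model.

The answer depends on the value regularizer $\Omega$ through a quantity $J(\Omega)$ that we call its *Jordan constant*. If $\alpha$ is the largest transition radius and $\gamma$ the discount factor, the threshold is

$$\gamma\,\bigl(1+\alpha J(\Omega)\bigr)=1 .$$

The contraction bound has the same form, with the Lipschitz constant of $\Omega$ in place of $J(\Omega)$. The two constants can be far apart.

Our contributions are the following. (i) We prove geometric convergence below the threshold, by showing that R² MPI is then the image of a monotone MPI with one more coordinate. (ii) Above the threshold, for every regularizer and every finite depth $m\ge2$, we construct an MDP on which R² MPI cycles without ties. (iii) We evaluate the threshold for norm balls, as summarized in Table 1.

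| Transition ball | Threshold divided by the contraction radius |
|---|---|
| $\ell_2$ or $\ell_\infty$ | $1$ |
| $\ell_1$ | $2/3$ |
| Worst ellipsoid | $\Theta(\lvert\mathcal S\rvert^{-1/2})$ |
| Worst norm | $\Theta(\lvert\mathcal S\rvert^{-1})$ |

*Table 1: Worst-case convergence thresholds of R² MPI for each fixed depth $2\le m<\infty$.*

## 2 Preliminaries

This section fixes notation, recalls the R² operators, and describes the assumption that we relax.

### 2.1 Notations

We write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. These operations and all inequalities apply to vectors coordinatewise, and $\mathbf 1$ is the all-ones vector. The exponents $p,q\in[1,\infty]$ satisfy $1/p+1/q=1$. The Lipschitz constant of a function $\Omega$ for the supremum norm is $L(\Omega)$. In particular, $L(\|\cdot\|_q)=|\mathcal S|^{1/q}$ on $\mathbb R^{\mathcal S}$.

The *descent* from $u$ to $v$ is

$$d(u,v):=\max_s\,(u(s)-v(s))^+ .$$

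A function $f$ is *$C$-monotone* if $f(u)-f(v)\le C\,d(u,v)$ for all $u,v$. Equivalently, $f$ is nondecreasing and $L(f)\le C$.

### 2.2 R² MDPs

Consider a finite MDP with state space $\mathcal S$, discount factor $\gamma\in(0,1)$ and nominal kernel $P_0$. Given a Lipschitz value regularizer $\Omega:\mathbb R^{\mathcal S}\to\mathbb R$, the R² Bellman operators are

$$[T^\pi v](s)=r_\pi(s)+\gamma[P_0^\pi v](s)-c_\pi(s)\,\Omega(v),\qquad Tv=\max_\pi T^\pi v .$$

Here $r_\pi(s)$ and $c_\pi(s)$ are continuous functions of $\pi_s$, and $0\le c_\pi(s)\le\gamma\alpha$. The term $r_\pi$ includes any policy regularizer due to reward uncertainty. This form covers two models of Derman et al. (2023), with $\alpha$ the largest transition radius:

- For $s$-rectangular $\ell_p$ balls, $\Omega=\|\cdot\|_q$ and $c_\pi(s)=\gamma\alpha_s^P\|\pi_s\|_q$.
- For $(s,a)$-rectangular balls in any norm, $\Omega$ is the dual norm and $c_\pi(s)=\gamma\sum_a\pi_s(a)\alpha^P_{s,a}$.

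We measure uncertainty by the *normalized radius*

$$\theta:=\frac{\gamma\alpha}{1-\gamma}.$$

### 2.3 R² MPI and the bounded radius assumption

At iteration $k$, R² MPI with depth $m$ picks a greedy policy $\pi_{k+1}$, meaning that $T^{\pi_{k+1}}v_k=Tv_k$. It then sets

$$v_{k+1}=(T^{\pi_{k+1}})^m v_k .$$

Depth $m=1$ is value iteration. Depth $m=\infty$, understood as a limit, is policy iteration.

The operators $T^\pi$ and $T$ have Lipschitz constant at most $\gamma+\gamma\alpha L(\Omega)$, so they contract when $\theta L(\Omega)<1$. This is the first part of Assumption 1 in Derman et al. (2023). We call the radius at which $\theta L(\Omega)=1$ the *contraction radius*.

The second part bounds $\alpha_s^P$ by the minimum of $u^\top P_0(\cdot|s,\cdot)w$ over nonnegative Euclidean unit vectors $u,w$. Such vectors have $\ell_1$ norm at least one, with equality for basis vectors. The minimum is therefore $\min_{a,s'}P_0(s'|s,a)$.

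A fixed point $v^*$ of $T$ remains a robustness certificate without this second part. Let $\pi^*$ be greedy for $v^*$, and let $T_{\rm rob}$ be its robust evaluation operator for the balls intersected with the simplex. Since $T^{\pi^*}$ minimizes over the full balls, $v^*\le T_{\rm rob}v^*$. Iterating the monotone contraction $T_{\rm rob}$ shows that $v^*$ is a lower bound on the robust value of $\pi^*$. Our results concern the computation of $v^*$. We do not claim that $\pi^*$ is robust optimal when the balls leave the simplex.

## 3 Convergence below the threshold

We first define the constant that sets the threshold, then derive the convergence guarantee.

### 3.1 The Jordan constant

**Definition 1 (Jordan constant).** $J(\Omega)$ is the infimum of all $C\ge0$ such that $\Omega=f-g$ with $f$ and $g$ both $C$-monotone.

The name refers to Jordan's decomposition of a function of bounded variation. The constant has a dual description, proved in Appx. A.1.

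**Proposition 1.** *For $C\ge0$, the function $\Omega$ is a difference of two $C$-monotone functions if and only if every closed path $u_0,u_1,\dots,u_n=u_0$ satisfies*

$$\sum_{t=0}^{n-1}\bigl(\Omega(u_{t+1})-\Omega(u_t)\bigr)^+\le C\sum_{t=0}^{n-1}d(u_t,u_{t+1}).\tag{1}$$

*In particular, the infimum in Def. 1 is attained whenever it is finite.*

We call the left side of (1) the *ascent* of $\Omega$ along the path. Thus $J(\Omega)$ measures how much the penalty can rise per unit of descent in the value. In R² MPI, a rise in the penalty in turn causes descent, with total gain at most $\theta$. This suggests that an oscillation can sustain itself when $\theta J(\Omega)>1$.

### 3.2 A monotone operator behind R² MPI

**Theorem 1 (Convergence).** *Suppose that $\theta J(\Omega)<1$, and let $\rho:=\gamma+\gamma\alpha J(\Omega)<1$. Then $T$ has a unique fixed point $v^*$. For every depth $1\le m\le\infty$, every initial value and every choice of greedy policies,*

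$$\|v_k-v^*\|_\infty\le\frac{2\rho^k}{1-\rho}\,\|Tv_0-v_0\|_\infty .$$

The proof, in Appx. A.2, uses the decomposition $\Omega=f-g$ to build monotone Bellman operators on $|\mathcal S|+1$ coordinates with discount factor $\rho$. Subtracting the extra coordinate from the others recovers the R² iterates. The algorithm itself is unchanged and does not need to know $f$ or $g$.

## 4 Cycling above the threshold

We now show that the condition of Thm. 1 cannot be improved for any regularizer. A run of R² MPI is a *strict cycle* if its values are periodic, every greedy policy is unique, and the policy sequence is not constant. Such a run does not converge, whatever the tie-breaking rule.

**Theorem 2 (Cycling).** *Let $\mathcal Z$ be finite, let $\Omega:\mathbb R^{\mathcal Z}\to\mathbb R$ be Lipschitz, and let $2\le m<\infty$. Suppose that $\theta J(\Omega)>1$. For every $\gamma$ close enough to $1$, there is an R² MDP on a finite set $\mathcal S\supset\mathcal Z$, with regularizer $v\mapsto\Omega(v|_{\mathcal Z})$ and normalized radius at most $\theta$, on which R² MPI with depth $m$ has a strict cycle.*

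Adding states that $\Omega$ ignores changes neither $J$ nor $L$, so Thms. 1 and 2 match. Sec. 5 transfers the examples to norms of the whole value vector.

Thm. 2 follows from a construction that makes R² MPI trace a prescribed path. Call an integer $N$ *admissible* if $N=2m+l\,m(m-1)$ for some integer $l\ge0$.

**Proposition 2 (Realization).** *Let $2\le m<\infty$ and let $N$ be admissible. Let $(u_t)$ be an $N$-periodic sequence in $\mathbb R^{\mathcal Z}$ such that $\lambda_t:=\Omega(u_t)$ has least period $N$. Suppose that $d(u_t,u_{t+1})\le\delta$ for all $t$, and that*

$$\theta\sum_{t=1}^N(\lambda_t-\lambda_{t-1})^+>N\delta .$$

*Then the conclusion of Thm. 2 holds with $|\mathcal S|\le|\mathcal Z|+3N$, and the value on $\mathcal Z$ after $t$ Bellman updates is $u_t$. No transition enters $\mathcal Z$.*

The construction has three parts (see Appx. B).

1. A ring of states with suitable radii collects all increases of the penalty into one large drop per period.
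2. A chain of states can either follow this signal or stay in a costly self-loop. The drop makes staying greedy. Because each choice is kept for $m$ updates, each link prolongs the descent by $m-1$ steps. The last link produces a sawtooth.
3. The states of $\mathcal Z$ average delayed copies of the sawtooth, which reproduces $(u_t)$.

**Remark 1.** States with two actions have radius zero, and all other states have one action. The examples are therefore both $s$- and $(s,a)$-rectangular. To have two actions everywhere, one can add a copy of each single action with a sufficiently low reward.

## 5 Norm balls

We now compare the threshold with the contraction radius. For a class of R² MDPs, define the *critical fraction* $\beta_m$ as the supremum of all $\beta$ with the following property: R² MPI with depth $m$ converges to $v^*$, from every initial value, on every member of the class with $\theta L(\Omega)<\beta$. The classes below allow all discount factors, rewards, nominal kernels and state-dependent radii.

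### 5.1 $\ell_p$ balls

**Proposition 3.** *On $\mathbb R^{\mathcal S}$, we have $J(\|\cdot\|_1)=|\mathcal S|$ and $J(\|\cdot\|_2)=\sqrt{|\mathcal S|}$. For every $q$, we have $J(\|\cdot\|_q)\le\frac32|\mathcal S|^{1/q}$.*

The Euclidean case is the delicate one. Appx. C.1 gives an explicit decomposition with no loss in the Lipschitz constant. Combining it with Thms. 1 and 2 and a separate argument for policy iteration gives the following result (see Appx. C.2).

**Theorem 3 ($\ell_p$ balls).** *For $s$-rectangular or $(s,a)$-rectangular $\ell_p$ balls, over all finite state spaces:*

*(i) For every $p$, $\beta_1=\beta_\infty=1$.*

*(ii) For $p\in\{2,\infty\}$, $\beta_m=1$ at every depth.*

*(iii) For every $p$ and $2\le m<\infty$,*

$$\frac23\le\beta_m\le\min\Bigl\{1,\ \frac1{2^{1/p}-1/2}\Bigr\}.$$

*In particular, at these depths $\beta_m=2/3$ for $p=1$, and $\beta_m<1$ for all $p\le1.7$.*

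In the Euclidean setting of Derman et al. (2023), the second part of the radius assumption is thus unnecessary for convergence. The rate $\gamma(1+\alpha\sqrt{|\mathcal S|})$ in Thm. 1 equals their contraction coefficient.

For $\ell_1$ balls, consider a radius strictly between two thirds of the contraction radius and the full radius. Value iteration and policy iteration converge on every MDP, yet each depth between them cycles on some MDP.

**Remark 2.** For perturbations of zero total mass, Kumar et al. (2022) obtain the regularizer $\min_\omega\|v-\omega\mathbf 1\|_q$. Its Jordan constant is at most that of $\|\cdot\|_q$ (see Appx. C.1), so Thm. 1 also applies to their operators when the balls leave the simplex. The value $2/3$ concerns the balls of Derman et al., which have no mass constraint.

### 5.2 Arbitrary norms

The equivalence between robustness and regularization holds for any norm. The next result shows that no fixed fraction of the contraction radius makes R² MPI converge in this generality (see Appx. C.3).

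**Theorem 4 (Arbitrary norms).** *Fix $2\le m<\infty$, and let $S$ be sufficiently large in terms of $m$. Consider $(s,a)$-rectangular balls on $S$ states. Over all norms induced by an inner product,*

$$\frac2{\sqrt S+1}\le\beta_m\le\frac6{\sqrt S}.$$

*Over all norms,*

$$\frac2{S+1}\le\beta_m\le\frac{17}S.$$

The examples start from seminorms that vanish on constant vectors, so this failure is not caused by perturbations that change the total probability mass.

## 6 Related Work

The closest results are those of Derman et al. (2021, 2023), who introduce R² MPI and establish its convergence under both radius bounds. Kumar et al. (2022) impose zero total mass and choose the radii so that every kernel is stochastic. Clavier et al. (2024) impose nonnegativity as well, for arbitrary radii. All of these analyses work with monotone operators. We know of no earlier sharp threshold or cycling example for R² MPI.

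MPI goes back to Puterman and Shin (1978), and Kaufman and Schaefer (2013) give a robust version. The abstract theory of Bertsekas (2022) uses monotonicity together with contraction. Peng et al. (2026) dispense with contraction in an order-based framework. We keep contraction and ask what can replace monotonicity.

Cycling is known for other variants of policy iteration. It occurs when both players of a game are held fixed during evaluation (van der Wal, 1978; see also Badger et al., 2025), and under asynchronous or nonuniform updates (Williams and Baird, 1993; Chen, 2026). In our examples, all updates are exact and synchronous, and the penalty is recomputed at each one.

Several ingredients have precedents. The chain of costly self-loops is adapted from the tight examples for approximate policy iteration and approximate MPI (Bertsekas and Tsitsiklis, 1996; Lesner and Scherrer, 2015). There the errors are injected from outside, whereas here the iterates must regenerate them through one scalar penalty. Subtracting a common offset is the idea of relative value iteration (White, 1963). Embedding a system with negative feedback in a larger monotone system is a known technique in dynamics (Enciso et al., 2006). Finally, Prop. 1 uses the classical construction of a potential from a condition on cycles (Rockafellar, 1966).

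## 7 Conclusion and future work

The worst-case radius of R² MPI is set by the Jordan constant of its value regularizer, and it is the same for all finite depths $m\ge2$. It equals the contraction radius for $\ell_2$ and $\ell_\infty$ balls. It is two thirds of that radius for $\ell_1$ balls, and a vanishing fraction of it for general norms.

Two questions remain open. We have not computed the critical fraction exactly for $p\notin\{1,2,\infty\}$. Also, our examples take $\gamma$ close to $1$, so a larger radius may be safe at a prescribed discount factor.

---

## Appendix A. Convergence below the threshold

### A.1 Proof of Proposition 1

Suppose that $\Omega=f-g$ with $f,g$ both $C$-monotone. For all $u,v$,

$$\Omega(v)-\Omega(u)\le f(v)-f(u)+C\,d(u,v).$$

The right side is nonnegative, so it also bounds the positive part of the left side. Summing along a closed path gives (1).

Conversely, assume (1). Give a step from $u$ to $v$ the cost

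$$\ell(u,v):=C\,d(u,v)-(\Omega(v)-\Omega(u))^+ .$$

Closed paths have nonnegative cost. Let $-f(v)$ be the infimum of the costs of finite paths from $0$ to $v$. It lies in $[-\ell(v,0),\ell(0,v)]$, so it is finite. Appending a step to a path gives

$$f(u)-f(v)\le\ell(u,v)\le C\,d(u,v).$$

For $g:=f-\Omega$, we get

$$g(u)-g(v)\le\ell(u,v)+\Omega(v)-\Omega(u)\le C\,d(u,v).$$

Finally, the set of constants satisfying (1) for all closed paths is closed. ∎

### A.2 Proof of Theorem 1

Write $J=J(\Omega)$, $b=\gamma\alpha$, and $\Omega=f-g$ with $f,g$ both $J$-monotone. For $x=(w,z)\in\mathbb R^{\mathcal S}\times\mathbb R$, define

$$\Pi x:=w-z\mathbf 1,\qquad F(x):=f(\Pi x)+Jz,\qquad G(x):=g(\Pi x)+Jz .$$

If $x\le x'=(w',z')$, then $d(\Pi x,\Pi x')\le z'-z$. Hence $F$ and $G$ are nondecreasing. Adding $t$ to all coordinates of $x$ adds $Jt$ to both functions.

Define the lifted operators

$$\widetilde T^\pi x:=\Bigl(r_\pi+\gamma P_0^\pi w+(b\mathbf 1-c_\pi)F(x)+c_\pi G(x),\ \ \gamma z+bF(x)\Bigr),\qquad \widetilde Tx:=\max_\pi\widetilde T^\pi x .$$

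Since $0\le c_\pi\le b$, they are monotone. Adding $t\mathbf 1$ to their argument adds $\rho t\mathbf 1$ to their output. They are therefore $\rho$-contractions in the supremum norm.

The identity $F-G=\Omega\circ\Pi$ gives $\Pi\widetilde T^\pi=T^\pi\Pi$. The last coordinate does not depend on $\pi$, so $\Pi\widetilde T=T\Pi$, and $x$ and $\Pi x$ have the same greedy policies. Consequently, if $\Pi x_0=v_0$ and $x_{k+1}=(\widetilde T^{\pi_{k+1}})^mx_k$, then $\Pi x_k=v_k$ for all $k$. If $x^*$ is the fixed point of $\widetilde T$, then $v^*:=\Pi x^*$ is a fixed point of $T$.

The residual $\widetilde Tx_0-x_0$ equals $(Tv_0-v_0,\,0)$ plus a constant vector. Adding $t\mathbf 1$ to $x_0$ preserves $\Pi x_0$ and subtracts $(1-\rho)t\mathbf 1$ from the residual. We can thus choose $x_0$ so that the smallest entry of the residual is zero. Then

$$\widetilde Tx_0\ge x_0,\qquad\|\widetilde Tx_0-x_0\|_\infty\le2\|Tv_0-v_0\|_\infty .$$

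Suppose that $\widetilde Tx_k\ge x_k$. The iterates of $\widetilde T^{\pi_{k+1}}$ from $x_k$ are then nondecreasing, so

$$x_{k+1}\ge\widetilde Tx_k,\qquad\widetilde Tx_{k+1}\ge\widetilde T^{\pi_{k+1}}x_{k+1}\ge x_{k+1}.$$

This holds for $m=\infty$ too. Since $\widetilde Tx\ge x$ implies $x\le x^*$, induction gives $\widetilde T^kx_0\le x_k\le x^*$. Every entry of $x^*-x_k$ therefore lies in

$$\Bigl[0,\ \frac{2\rho^k}{1-\rho}\|Tv_0-v_0\|_\infty\Bigr].$$

Each entry of $v^*-v_k$ is a difference of two such numbers, which proves the bound. Taking $v_0$ to be any fixed point of $T$ proves uniqueness. ∎

## Appendix B. Cycling above the threshold

### B.1 Proof of Proposition 2

We construct the MDP together with an $N$-periodic sequence $(y_t)$, which will be the value after $t$ Bellman updates. Thus $v_k=y_{km}$. In Steps 1 and 2, we treat $\lambda_t$ as a given input. Step 3 ensures that $y_t|_{\mathcal Z}=u_t$, so that this input is the actual penalty. Unless stated otherwise, a state has one action, zero reward and zero radius. There is no reward uncertainty.

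**Step 1: a ring with a unique largest drop.** For $\chi\in[0,1]^{\mathbb Z_N}$ and $n\in\mathbb Z_N$, let

$$D_n(\chi):=\frac\theta N\sum_{l\in\mathbb Z_N}\chi_l\,(\lambda_{l+n}-\lambda_{l+n-1}).$$

The increments of $\lambda$ have least period $N$. Indeed, they would sum to zero over any shorter period, which would then be a period of $\lambda$. The linear forms $D_n$ are therefore distinct.

When $\chi$ is the indicator of $\{l:\lambda_l>\lambda_{l-1}\}$, the hypothesis gives $D_0>\delta$. Perturbing $\chi$ within the cube, we can make the $N$ numbers $D_n$ distinct while keeping $D_0>\delta$. Let $\eta_0>\delta$ be the largest of them and $\eta'<\eta_0$ the second largest.

Create states $o_i$ for $i\in\mathbb Z_N$. State $o_i$ moves to $o_{i-1}$ and has radius $\theta(1-\gamma)\chi_i/\gamma$. Its update is

$$y_{t+1}(o_i)=\gamma y_t(o_{i-1})-\theta(1-\gamma)\chi_i\lambda_t,$$

with periodic solution

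$$y_t(o_i)=-\theta\,\frac{1-\gamma}{1-\gamma^N}\sum_{k=0}^{N-1}\gamma^k\chi_{i-k}\lambda_{t-1-k}.$$

This expression extends continuously to $\gamma=1$, where $y_{t-1}(o_i)-y_t(o_i)=D_{t-i-1}$.

Let $s_0$ be the ring state $o_i$ with $D_{-i-1}=\eta_0$, and put $x_0(\tau):=y_\tau(s_0)$. For any sequence $x$, call $x(\tau-1)-x(\tau)$ its *drop at $\tau$*. At $\gamma=1$, the drop of $x_0$ is $\eta_0$ at $\tau\equiv0\pmod N$ and at most $\eta'$ elsewhere.

**Step 2: a chain that prolongs the drop.** By admissibility, $m$ divides $N$ and $K:=(N-2)/(m-1)$ is an integer. Choose

$$\eta_0>\eta_1>\dots>\eta_K>\tfrac12(\eta_0+\eta').$$

Create states $s_1,\dots,s_K$ with two actions each. At $s_j$, action *follow* moves to $s_{j-1}$ with reward $0$, and action *stay* remains at $s_j$ with reward $-\eta_j$. In the shifted time $x_j(\tau):=y_{\tau+j}(s_j)$, the updates are

$$\text{follow: }\ x_j(\tau)=\gamma x_{j-1}(\tau),\qquad\qquad\text{stay: }\ x_j(\tau)=\gamma x_j(\tau-1)-\eta_j .$$

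Put $e_j:=j(m-1)$, so that $e_K=N-2$. The update producing $x_j(\tau)$ is a greedy step exactly when $m$ divides $\tau+j-1$, that is, when $\tau\equiv e_{j-1}\pmod m$. Call these the *decision indices* of $s_j$, and let $b_j\in[0,e_{j-1}]$ be the first nonnegative one.

We prescribe the following schedule for $0\le\tau<N$ and repeat it periodically: state $s_j$ stays for $b_j\le\tau\le e_j$ and follows otherwise. Both $b_j$ and $e_j+1=e_{j-1}+m$ are decision indices, so actions change only at greedy steps. Every chain state follows at $\tau\equiv-1$. The schedule therefore determines periodic sequences $x_j$, which are continuous in $\gamma$ up to $\gamma=1$.

Take $\gamma=1$. We claim that for $0\le j\le K$:

- **(a)** $x_j(\tau)=x_0(\tau)$ for $e_j<\tau\le N-1$.
- **(b)** The drop of $x_j$ at each $\tau\in[0,e_j]$ lies in $[\eta_j,\eta_0]$.

Both hold for $j=0$. For $j\ge1$, statement (a) is inherited from $x_{j-1}$, because $s_j$ follows on that range. In (b), the drop at $\tau<b_j$ equals that of $x_{j-1}$, and the drop at $\tau\ge b_j$ equals $\eta_j$. This proves the claim by induction.

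We next check that the scheduled action is strictly greedy at each decision index $\tau\in[0,N-1]$. No decision index lies in $(e_{j-1},e_j]$, so there are two cases.

*Case $b_j\le\tau\le e_{j-1}$.* The sequences $x_j$ and $x_{j-1}$ agree at $b_j-1$. From there to $\tau$, the first drops by $\eta_j$ per step. By (b), the second drops by at least $\eta_{j-1}>\eta_j$ per step. Hence

$$x_j(\tau-1)-\eta_j>x_{j-1}(\tau),$$

and staying is strictly better.

*Case $e_j<\tau\le N-1$.* We first show that $x_j(\tau-1)\le x_0(\tau-1)$. If $\tau-1>e_j$, this follows from (a). If $\tau-1=e_j$, we use $x_j(-1)=x_0(-1)$ and (b) to get

$$x_0(-1)-x_j(e_j)\ge(e_j+1)\eta_j\ge\eta_0+e_j\eta'\ge x_0(-1)-x_0(e_j).$$

The middle inequality holds because $e_j\ge1$, $2\eta_j>\eta_0+\eta'$ and $\eta_j>\eta'$. Therefore

$$x_{j-1}(\tau)=x_0(\tau)\ge x_0(\tau-1)-\eta'>x_j(\tau-1)-\eta_j,$$

and following is strictly better.

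These finitely many strict inequalities persist for all $\gamma$ close enough to $1$.

**Step 3: recovering the path.** Create states $z_1,\dots,z_N$, where $z_k$ moves to $z_{k-1}$ and $z_0:=s_K$. Their periodic values are $y_t(z_k)=\gamma^kx_K(t-k-K)$.

Each $s\in\mathcal Z$ has reward $r_s$ and moves to $z_k$ with probability $w_{s,k}$. We need

$$u_{t+1}(s)=r_s+\sum_{k=1}^Nw_{s,k}\,\gamma^{k+1}x_K(t-k-K)\quad(t\in\mathbb Z_N),\qquad\sum_{k=1}^Nw_{s,k}=1.\tag{2}$$

For each $s$, this is a square linear system in $(r_s,w_{s,1},\dots,w_{s,N})$.

Take $\gamma=1$ and let $\eta_K\uparrow\eta_0$. By (a) and (b), the sequence $x_K$ tends to a sawtooth with increments

$$x_K(\tau)-x_K(\tau-1)=-\eta_0+N\eta_0\,\mathbb I[\tau\equiv-1].$$

In this limit, subtracting consecutive equations of (2) forces

$$w_{s,k}=\frac{\eta_0+u_{t+1}(s)-u_t(s)}{N\eta_0}\ \ge\ \frac{\eta_0-\delta}{N\eta_0}>0,\qquad k\equiv t+1-K\pmod N .$$

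These weights sum to one, and exactly one $r_s$ then satisfies (2). The limiting system is thus nonsingular, with strictly positive weights.

Fix $\eta_1,\dots,\eta_K$ close enough to $\eta_0$ that this remains true at $\gamma=1$ for every $s\in\mathcal Z$. It then remains true for all $\gamma$ close enough to $1$, so the weights are valid transition probabilities.

For such $\gamma$, we have $y_t|_{\mathcal Z}=u_t$ and the penalty equals $\lambda_t$. The sequence $(y_t)$ is therefore the run of R² MPI from $y_0$. Every greedy choice is strict, and every chain state uses both actions in each period. The number of added states is $2N+K\le3N$. ∎

### B.2 Proof of Theorem 2

Since $J(\Omega)>1/\theta$, Prop. 1 gives a closed path with $n$ steps, ascent $V$ and total descent $D$, such that $\theta V>D$.

Divide each step of descent $d$ into $\lfloor d/\delta\rfloor+1$ equal pieces. Each piece has descent at most $\delta$, and the ascent does not decrease. The new length $N_0$ satisfies $N_0\delta\le D+n\delta$. Fix $\delta>0$ small enough that $\theta V>N_0\delta$.

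For a large admissible $N$, traverse this path $\lfloor N/N_0\rfloor-1$ times, then rest at its starting point for the remainder of the period. The rest lasts at least $N_0$ steps. It creates a unique longest constant run in the cyclic sequence $\Omega(u_t)$, because $\Omega$ is not constant along the path. Hence this sequence has least period $N$. For large $N$, we also have

$$\theta V(\lfloor N/N_0\rfloor-1)>N\delta .$$

Prop. 2 now applies. ∎

### B.3 Stability of the cycle

**Lemma 1.** *In the MDP of Prop. 2, suppose that $\theta L(\Omega)<1$. There is $\varepsilon>0$ with the following property. Let $\Omega':\mathbb R^{\mathcal S}\to\mathbb R$ satisfy $|\Omega'(v)-\Omega(v|_{\mathcal Z})|\le\varepsilon$ for all $v$ within distance $1$ of the orbit $(y_t)$. Then R² MPI with regularizer $\Omega'$, started at $y_0$, selects the same policies and does not converge.*

*Proof.* Let $\rho'=\gamma+\gamma\alpha L(\Omega)<1$. Let $\Delta>0$ be the smallest gap between the two action values at a greedy step of the original run. Let $E_t$ be the supremum distance between the two runs after $t$ updates.

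While the policies agree and $E_t\le1$, we have $E_{t+1}\le\rho'E_t+\gamma\alpha\varepsilon$. Choose $\varepsilon$ so that

$$\frac{\gamma\alpha\varepsilon}{1-\rho'}\le\min\{1,\Delta/4\}.$$

Chain states have zero radius, so their action values change by at most $E_t$. By induction, the policies always agree and each gap remains at least $\Delta/2$. The difference between staying and following at $s_1$ is thus at least $\Delta/2$ infinitely often and at most $-\Delta/2$ infinitely often. It is a continuous function of $v_k$, so $v_k$ does not converge. ∎

## Appendix C. Norm balls

### C.1 Proof of Proposition 3 and Remark 2

The closed path $0,\mathbf 1,0$ shows that $J(\|\cdot\|_q)\ge|\mathcal S|^{1/q}$. For $q=1$, equality follows by taking $f(v)=\sum_sv(s)^+$ and $g(v)=-\sum_sv(s)^-$.

*General $q$.* Let $A=\|v^+\|_q$ and $B=\|v^-\|_q$, so that $\|v\|_q=\|(A,B)\|_q$. Set

$$f=\tfrac12\bigl(A-B+\|v\|_q\bigr),\qquad g=\tfrac12\bigl(A-B-\|v\|_q\bigr).$$

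The function $\|(A,B)\|_q$ is $1$-Lipschitz in each argument. Hence $f$ and $g$ are nondecreasing in $A$ and nonincreasing in $B$, and so nondecreasing in $v$. Each of $A$, $B$ and $\|v\|_q$ is $|\mathcal S|^{1/q}$-Lipschitz in $v$, which gives the factor $3/2$.

*The case $q=2$.* Let $\mathbb E$ denote the average over states, and put

$$\lambda=\sqrt{\mathbb E v^2},\quad a=\sqrt{\mathbb E(v^+)^2},\quad U=\mathbb Ev^+,\quad W=\mathbb Ev^-,$$

$$R=\sqrt{a^2+W^2},\qquad Q=\sqrt{U^2+W^2}.$$

Then $Q\le R\le\lambda$. Define

$$\phi(U,W):=\begin{cases}\tfrac12(W-U+Q),&U\ge W,\\[2pt] W-(1-2^{-1/2})U,&U\le W,\end{cases}\qquad f:=R-\phi(U,W),\qquad g:=f-\lambda .$$

The two formulas agree at $U=W$, so $f$ and $g$ are Lipschitz. Since $\|v\|_2=\sqrt{|\mathcal S|}\,\lambda$, it suffices to show that both are $1$-monotone. For this we check that, almost everywhere, their partial derivatives are nonnegative and sum to at most one.

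We may assume that $U\ne W$ and that no coordinate of $v$ is zero. Let $x$ and $y=1-x$ be the fractions of positive and negative coordinates. The Cauchy–Schwarz inequality gives

$$U^2\le xa^2,\qquad W^2\le y(\lambda^2-a^2).\tag{3}$$

The partial derivatives are

$$|\mathcal S|\,\partial_sf=\begin{cases}v(s)/R-\phi_U,&v(s)>0,\\ \phi_W-W/R,&v(s)<0,\end{cases}\qquad|\mathcal S|\,\partial_sg=|\mathcal S|\,\partial_sf-\frac{v(s)}\lambda .$$

In both regions, $\phi_U\le0$ and $\phi_W\ge W/Q\ge W/R$. Together with $R\le\lambda$, this shows that all partial derivatives are nonnegative. Their sums are

$$\Sigma_f=\frac{U-yW}R-x\phi_U+y\phi_W,\qquad\Sigma_g=\Sigma_f+\frac{W-U}\lambda .$$

**Region $U>W$.** Here $x>0$, and it suffices to bound $\Sigma_f$. Put $D=U-yW\in[0,U]$ and $c=U/Q\le1$. Substituting the derivatives of $\phi$ gives

$$2\Sigma_f-1=D\Bigl(\frac2R-\frac1Q\Bigr)+yc\ \le\ \frac{DQ}{R^2}+yc\ \le\ \frac{cx}{x+yc^2}+yc .$$

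The first inequality follows from $(R-Q)^2\ge0$. The second uses $D\le cQ$ and, by (3),

$$R^2\ge U^2/x+W^2=Q^2(x+yc^2)/x .$$

The resulting bound is at most one, because

$$(1-yc)(x+yc^2)=\bigl(x+y(1-c)\bigr)(x+yc^2)\ge x^2+xy(1-c+c^2)\ge cx .$$

Hence $\Sigma_f\le1$.

**Region $U<W$.** Here $y>0$, and it suffices to bound $\Sigma_g$. Put $c=W/R$ and $\sigma=a/R$, so that $c^2+\sigma^2=1$. Substitution gives

$$\Sigma_g=1+x\bigl(c-2^{-1/2}\bigr)-\frac{W-U}R\Bigl(1-\frac R\lambda\Bigr).$$

If $c\le2^{-1/2}$, we are done. Otherwise $c>\sigma$, and (3) yields

$$\frac{W-U}R\ge c-\sigma\sqrt x\ge0,\qquad\frac{R^2}{\lambda^2}\le\frac1{\sigma^2+c^2/y}=\frac y{1-x\sigma^2}.$$

Using $1-t\ge(1-t^2)/2$ with $t=R/\lambda$, we obtain

$$\frac{W-U}R\Bigl(1-\frac R\lambda\Bigr)\ge\frac{xc^2}2\cdot\frac{c-\sigma\sqrt x}{1-x\sigma^2}.$$

The function $z\mapsto(c-z)/(1-z^2)$ is nonincreasing on $[0,\sigma]$, since its derivative has numerator $-(1-2cz+z^2)\le0$. The right side is therefore at least

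$$\frac{xc^2}2\cdot\frac{c-\sigma}{1-\sigma^2}=\frac{x(c-\sigma)}2\ge x\bigl(c-2^{-1/2}\bigr),$$

where the last step uses $c+\sigma\le\sqrt2$. Hence $\Sigma_g\le1$.

*Remark 2.* The minimum of $\|v-\omega\mathbf 1\|_q$ is attained at a point $\omega(v)$ that is nondecreasing in $v$ and satisfies $\omega(v+t\mathbf 1)=\omega(v)+t$. For $q=1$, take the lower median, and for $q=\infty$, the midrange. Otherwise take the unique root of

$$\sum_s\operatorname{sgn}(v(s)-\omega)\,|v(s)-\omega|^{q-1}=0 .$$

Let $F,G$ be the functions of Appx. A.2 for $\|\cdot\|_q$, and let $J=J(\|\cdot\|_q)$. Then

$$\min_\omega\|v-\omega\mathbf 1\|_q=F(v,\omega(v))-G(v,\omega(v)).$$

Both terms are nondecreasing in $v$ and increase by $Jt$ when $t\mathbf 1$ is added to $v$. They are therefore $J$-monotone. ∎

### C.2 Proof of Theorem 3

**The bound $\beta_m\le1$.** Take one action, the identity kernel, reward $-1$ and equal radii. From the zero vector, the Bellman iterates are $-h_t\mathbf 1$, where

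$$h_{t+1}=1+(\gamma+\gamma\alpha L(\Omega))\,h_t .$$

They diverge when $\theta L(\Omega)\ge1$.

**Finite depths.** Contraction gives $\beta_1\ge1$. Thm. 1 and Prop. 3 give (ii) and the lower bound in (iii).

**Policy iteration.** Let $L=|\mathcal S|^{1/q}$ and assume $\theta L<1$. For $k\ge1$, the vector $v_k$ is the fixed point of $T^{\pi_k}$. Hence

$$\|v_k\|_\infty\le\frac{\max_\pi\|r_\pi\|_\infty}{(1-\gamma)(1-\theta L)}.$$

Put

$$d_k=d(v_k,v_{k+1}),\qquad h_k=(\|v_{k+1}\|_q-\|v_k\|_q)^+,\qquad A_k=\|v_k^+\|_q .$$

Since $v_k\le Tv_k=T^{\pi_{k+1}}v_k$, we have

$$v_k-v_{k+1}\le T^{\pi_{k+1}}v_k-T^{\pi_{k+1}}v_{k+1}\le(\gamma d_k+\gamma\alpha h_k)\mathbf 1 .$$

Thus $d_k\le\theta h_k$. The norm of the negative part increases by at most $Ld_k$ in this step, so

$$h_k\le(A_{k+1}-A_k)^++\theta L\,h_k .$$

If $h_k>0$, this gives $A_{k+1}-A_k\ge(1-\theta L)h_k$. If $h_k=0$, then $v_{k+1}\ge v_k$ and the same inequality holds.

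The sequence $A_k$ is bounded, so $\sum_kh_k$ and $\sum_kd_k$ are finite. The vectors $v_k+\sum_{1\le i<k}d_i\mathbf 1$ are nondecreasing and bounded, so $v_k$ converges. Finally,

$$\|v_{k+1}-Tv_k\|_\infty=\|T^{\pi_{k+1}}v_{k+1}-T^{\pi_{k+1}}v_k\|_\infty\to0 .$$

The limit is therefore $v^*$, which proves (i).

**The upper bound in (iii).** Let $\mathcal Z=\{1,2\}$ and consider the closed path

$$(0,0)\to(1,0)\to(\tfrac12,-\tfrac12)\to(0,-1)\to(0,0).$$

Its total descent is $1$.

For $p=1$, let $\Omega(u)=\max\{u(1),-u(2)\}$. Its ascent along the path is $3/2$. For any $\theta>2/3$, Thm. 2 therefore gives a strict cycle with penalties $\lambda_t=\Omega(u_t)$.

Add a constant $C$ to the reward at state $1$, and subtract it from the reward at state $2$. At each ring state, add $C$ times its coefficient $c_\pi(s)$ to the reward. Shift the values at states $1$ and $2$ by $C$ and $-C$, and leave all other values unchanged. For large $C$, the supremum norm of the shifted value vector is $\lambda_t+C$ at every time. No transition enters $\mathcal Z$, and the new ring rewards cancel the extra penalty. The shifted sequence is thus a strict cycle for $\|\cdot\|_\infty$, whose Lipschitz constant is $1$.

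For $p>1$, we may assume that $2^{1/p}-1/2>1$. Let

$$\Omega(u)=\bigl(\tfrac12|u(1)|^q+\tfrac12|u(2)|^q\bigr)^{1/q}.$$

Then $L(\Omega)=1$, and the ascent along the path is $2^{1/p}-1/2$. Take any $\theta$ with $(2^{1/p}-1/2)^{-1}<\theta<1$, and apply Thm. 2.

Replace each of the two states in $\mathcal Z$ by $n$ identical copies, which keep equal values throughout the run. Viewed as a function of the original value vector, $|\mathcal S|^{-1/q}\|v\|_q$ tends to $\Omega(v|_{\mathcal Z})$ uniformly on bounded sets as $n\to\infty$. By Lemma 1, R² MPI with this regularizer fails to converge for large $n$. Absorbing the factor $|\mathcal S|^{-1/q}$ into the radii gives $\ell_p$ balls whose radii are at most $\theta$ times the contraction radius. ∎

### C.3 Proof of Theorem 4

**Lower bounds.** Let $\Omega$ be a norm, $L=L(\Omega)$, and let $\mathbf e_s$ be the standard basis vectors. Put

$$h(v)=\sum_s\Omega(\mathbf e_s)\,v(s).$$

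By the triangle inequality, $(h+\Omega)/2$ and $(h-\Omega)/2$ are nondecreasing in each coordinate. Therefore

$$J(\Omega)\le\tfrac12\Bigl(L+\sum_s\Omega(\mathbf e_s)\Bigr).$$

The sum is at most $SL$. If $\Omega$ comes from an inner product, averaging over uniform signs $\xi\in\{\pm1\}^{\mathcal S}$ gives

$$\sum_s\Omega(\mathbf e_s)^2=\mathbb E\,\Omega(\xi)^2\le L^2,$$

so the sum is at most $\sqrt S\,L$. A norm comes from an inner product exactly when its dual does. Thm. 1 now gives both lower bounds.

**Upper bounds.** Let $N$ be the largest admissible integer not exceeding $S/4$. It is even. Put $n=N/2-1$, so that $n=S/8-O(m^2)$. Let $\mathcal Z$ consist of $n$ pairs of states $(i,i')$. For $q\in\{2,\infty\}$, define

$$\Omega(u)=\bigl\|(u(i)-u(i'))_{i=1}^n\bigr\|_q,\qquad L(\Omega)=2n^{1/q}.$$

With $\sigma(t):=-(t\bmod N)$, consider the path

$$u_t(i)=\sigma(t-2i)+1,\qquad u_t(i')=\sigma(t-2i-1).$$

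Each step has descent at most $1$. The difference $u_t(i)-u_t(i')$ equals $N$ if $t\equiv2i\pmod N$, and $0$ otherwise. Hence $\Omega(u_t)$ equals $N$ at $t\equiv2,4,\dots,N-2$ and vanishes elsewhere.

This sequence has ascent $Nn$ per period. It has a single run of three zeros, so its least period is $N$. Prop. 2 thus gives a strict cycle for every $\theta>1/n$, on at most $4N\le S$ states. Add absorbing states with zero reward and zero radius to reach exactly $S$ states.

The product $\theta L(\Omega)$ can be made arbitrarily close to

$$2n^{1/q-1}=\begin{cases}(1+o(1))\sqrt{32/S},&q=2,\\ (1+o(1))\,16/S,&q=\infty .\end{cases}$$

For large $S$, it is below $6/\sqrt S$ and $17/S$ respectively, and in particular below $1$.

Finally, replace $\Omega$ by

$$\Omega'(v)=\bigl(\Omega(v|_{\mathcal Z})^2+\varepsilon^2\|v\|_2^2\bigr)^{1/2}.$$

This is a norm on $\mathbb R^{\mathcal S}$, and it comes from an inner product when $q=2$. As $\varepsilon\to0$, it tends to $\Omega(v|_{\mathcal Z})$ uniformly on bounded sets, and $L(\Omega')\to L(\Omega)$. By Lemma 1, nonconvergence persists for small $\varepsilon$. Taking the transition balls in the norm dual to $\Omega'$ completes the proof. ∎
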